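# A Short Proof of Superlinear Convergence for Adaptive Multi-Parameter ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaupa and Johansson showed that ADMM with one adaptive penalty per constraint converges at the rate $\exp(-\Theta(k^2))$ on box-constrained problems after active-set identification. We give a short, self-contained proof of their theorem, with the same hypotheses and the same rate. Instead of solving the error recursion by block elimination, we estimate a single scalar: the inner product of the error in the iterate with the error in the gradient. The same inner product also gives an $\exp(-\Theta(k^2))$ bound for arbitrary constraint matrices.

## I. Introduction

The Alternating Direction Method of Multipliers (ADMM) is widely used in Model Predictive Control because its iterations are cheap and easy to warm-start. Its main weakness is the number of iterations it needs to reach high accuracy [1]. Zaupa and Johansson [2] address this with a rule that raises the penalties of active constraints and lowers all others. Their main theorem states that, for box constraints, the error decays as $\exp(-\Theta(k^2))$ once the signs of the multipliers have settled.

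The proof in [2] writes the error recursion in terms of averaged Hessians and partitions them into active and inactive blocks. It then eliminates one block, bounds the inverses of that block and of a Schur complement, and recombines two separate error estimates.

In this paper we show that the recursion does not have to be solved. In each coordinate, either the new iterate error or the new gradient error carries a small factor supplied by the penalty. Their inner product is therefore small, and by strong convexity it controls the squared error. One chain of inequalities, (11) below, replaces the matrix analysis.

Section II recalls ADMM and discusses earlier work. Section III states the penalty rule and proves the theorem. Section IV, which is not needed for that proof, treats general constraint matrices, and Section V concludes.

## II. Background

### A. ADMM

For a convex function $f$, consider the problem

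$$
\underset{w,z}{\text{minimize}}\quad f(w)+\mathcal I_{[a,b]}(z)\qquad\text{subject to}\quad Gw=z, \tag{1}
$$

where $\mathcal I_{[a,b]}$ is the indicator function of a box. Given positive diagonal penalty matrices $\rho^{(k)}$, ADMM iterates

$$
w^{(k+1)}=\arg\min_w\ f(w)+\tfrac12\big\|Gw-z^{(k)}+(\rho^{(k)})^{-1}y^{(k)}\big\|^2_{\rho^{(k)}}, \tag{2a}
$$

$$
z^{(k+1)}=\Pi_{[a,b]}\big(Gw^{(k+1)}+(\rho^{(k)})^{-1}y^{(k)}\big), \tag{2b}
$$

$$
y^{(k+1)}=y^{(k)}+\rho^{(k)}\big(Gw^{(k+1)}-z^{(k+1)}\big). \tag{2c}
$$

Here $\|x\|_\rho^2=x^\top\rho x$, and $\|\cdot\|$ denotes the Euclidean norm.

If $f$ is differentiable at $w^\star$, a primal-dual solution $(w^\star,z^\star,y^\star)$ satisfies $Gw^\star=z^\star$, $\nabla f(w^\star)+G^\top y^\star=0$, and the complementarity conditions

$$
y_i>0\ \Rightarrow\ z_i=b_i,\qquad y_i<0\ \Rightarrow\ z_i=a_i. \tag{3}
$$

The iterates have two standard properties. First, $(z^{(k)},y^{(k)})$ satisfies (3) for all $k\ge1$, because $y^{(k+1)}=\rho^{(k)}(s-\Pi_{[a,b]}(s))$, where $s$ is the point projected in (2b). Second, if $f$ is differentiable at $w^{(k+1)}$, inserting (2c) into the optimality condition of (2a) gives

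$$
\nabla f(w^{(k+1)})+G^\top y^{(k+1)}=G^\top\rho^{(k)}\big(z^{(k)}-z^{(k+1)}\big). \tag{4}
$$

### B. Adaptive ADMM

With a fixed penalty and under suitable conditions, ADMM identifies the active set in finite time and then converges linearly [3]. Verheijen, Goswami and Lazar [4] proposed increasing active penalties and decreasing inactive ones geometrically. They observed superlinear convergence and left its proof to future work. Zaupa and Johansson [2] proved it for their own rule.

In a later paper [5], Zaupa and Johansson study strongly convex quadratic programs with bounded penalties and $G$ of full row rank. They prove global convergence for sufficiently infrequent updates. Under strict complementarity, they also prove finite identification and a contraction estimate in a penalty-weighted norm. Their post-identification analysis again derives an explicit iteration matrix containing a Schur complement [5, Theorem 4.7].

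### C. Proximal point methods

The kind of estimate we use is classical. Rockafellar [6] showed that the proximal point algorithm for a strongly monotone operator converges superlinearly when its step sizes tend to infinity, and (11) is modeled on that argument.

The identities in Proposition 1 below can be read as a diagonally scaled proximal step for a partial inverse, in the sense of Spingarn [7], of the shifted gradient. Partial inverses of strongly monotone Lipschitz operators are known to be strongly monotone [8]. These facts explain why a short proof exists, but the proof does not rely on any of them.

## III. Adaptive Multi-Parameter ADMM

We state the rule of [2] in the form analyzed there: it is applied at every iteration, without clipping and with zero threshold on the multipliers. Fix $\eta>0$, $0<\mu_1<1<\mu_2$ and $\alpha\in(0,1]$. Starting from the residual-balancing candidate

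$$
\hat\rho_i^{(k+1)}=\rho_i^{(k)}\sqrt{\frac{\max\{\eta,\ |Gw^{(k+1)}-z^{(k+1)}|_i\}}{\max\{\eta,\ |\rho^{(k)}(z^{(k+1)}-z^{(k)})|_i\}}},
$$

the rule sets

$$
\rho_i^{(k+1)}=\big(\rho_i^{(k)}\big)^{1-\alpha}\big(\tilde\rho_i^{(k+1)}\big)^{\alpha},\qquad
\tilde\rho_i^{(k+1)}=\begin{cases}\min\{\hat\rho_i^{(k+1)},\ \mu_1\rho_i^{(k)}\}&\text{if }y_i^{(k+1)}=0,\\[2pt] \max\{\hat\rho_i^{(k+1)},\ \mu_2\rho_i^{(k)}\}&\text{otherwise.}\end{cases} \tag{5}
$$

### A. Theoretical Analysis

Fix a primal-dual solution $(w^\star,z^\star,y^\star)$ of (1) and a sequence generated by (2). The two assumptions below are those of [2, Theorem 1], and they remain in force for the rest of the paper.

**Definition 1.** The active and inactive sets are $\mathbb A=\{i:y_i^\star\ne0\}$ and $\mathbb I=\{i:y_i^\star=0\}$.

**Assumption 1** (Post-identification regime). There is an index $\bar K$ such that, for all $k\ge\bar K$, the penalties follow (5) and $\operatorname{sign}(y_i^{(k)})=\operatorname{sign}(y_i^\star)$ for every $i$, with $\operatorname{sign}(0)=0$.

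**Assumption 2** (Local regularity). Some closed ball $\mathcal N$ centered at $w^\star$ contains $w^{(k)}$ for all $k\ge\bar K$, and $f$ is $\mathcal C^2$ with $\nabla^2f\succ0$ at every point of $\mathcal N$.

Set $k_0=\bar K+2$, and define the iterate and gradient errors

$$
e^{(k)}=w^{(k)}-w^\star,\qquad g^{(k)}=\nabla f(w^{(k)})-\nabla f(w^\star)=\nabla f(w^{(k)})+G^\top y^\star .
$$

By compactness, $\sigma I\preceq\nabla^2f\preceq LI$ on $\mathcal N$ for some $0<\sigma\le L$. Thus $f$ is strongly convex with Lipschitz gradient on $\mathcal N$, and

$$
\sigma\|e^{(k)}\|^2\le\langle g^{(k)},e^{(k)}\rangle,\qquad\|g^{(k)}\|\le L\|e^{(k)}\|\qquad(k\ge\bar K). \tag{6}
$$

We first record that active and inactive coordinates obey the same equation, with $e$ and $g$ exchanged and the penalty inverted. This is a rearrangement of the recursion in [2], which we derive directly.

**Proposition 1.** *Let $G=I$. For all $k\ge k_0$,*

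$$
e_i^{(k+1)}=\frac{g_i^{(k)}-g_i^{(k+1)}}{\rho_i^{(k)}}\quad(i\in\mathbb A),\qquad
g_i^{(k+1)}=\rho_i^{(k)}\big(e_i^{(k)}-e_i^{(k+1)}\big)\quad(i\in\mathbb I). \tag{7}
$$

*Proof.* Let $i\in\mathbb A$. For $k>\bar K$, the multipliers $y_i^{(k)}$ and $y_i^\star$ have the same nonzero sign, so (3) gives $z_i^{(k)}=z_i^\star=w_i^\star$. Then (4) gives $y_i^{(k)}=y_i^\star-g_i^{(k)}$ for $k\ge k_0$. Substituting both into (2c) yields the first identity.

Let $i\in\mathbb I$. For $k\ge\bar K$ we have $y_i^{(k)}=y_i^\star=0$. Then (2c) gives $z_i^{(k)}=w_i^{(k)}$ for $k>\bar K$. Substituting both into (4) yields the second identity. ∎

As also noted in [2], the coefficients in (7) decay geometrically. Let $\delta^{(k)}$ be the largest of the numbers $1/\rho_i^{(k)}$, $i\in\mathbb A$, and $\rho_i^{(k)}$, $i\in\mathbb I$. Put $\theta=\max\{\mu_1^\alpha,\mu_2^{-\alpha}\}\in(0,1)$.

**Proposition 2.** *For all $k\ge\bar K$,*

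$$
\delta^{(k+1)}\le\theta\,\delta^{(k)}. \tag{8}
$$

*Proof.* If $i\in\mathbb A$, then $y_i^{(k+1)}\neq0$, and (5) gives $\rho_i^{(k+1)}\ge\mu_2^\alpha\rho_i^{(k)}$. If $i\in\mathbb I$, then $y_i^{(k+1)}=0$, and (5) gives $\rho_i^{(k+1)}\le\mu_1^\alpha\rho_i^{(k)}$. ∎

We can now prove the main result of [2].

**Theorem 1** (Zaupa and Johansson). *Let $G=I$, and let Assumptions 1 and 2 hold. Then, with $c=(1+L^2)\,\delta^{(k_0)}/\sigma$,*

$$
\|w^{(k_0+j)}-w^\star\|\le c^{\,j}\,\theta^{\,j(j-1)/2}\,\|w^{(k_0)}-w^\star\|\qquad(j\ge0). \tag{9}
$$

*In particular, if $w^{(0)}\ne w^\star$, then for every $0<\kappa<\frac12\log(1/\theta)$ there is a $C>0$ such that*

$$
\|w^{(k+1)}-w^\star\|\le C\exp(-\kappa k^2)\,\|w^{(0)}-w^\star\|\qquad(k\ge0). \tag{10}
$$

*Proof.* Fix $k\ge k_0$. Drop the superscript $(k)$ and write $+$ for $(k+1)$. Then

$$
\begin{aligned}
\sigma\|e^+\|^2\le\langle g^+,e^+\rangle
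&=\sum_{i\in\mathbb A}\frac1{\rho_i}\,g_i^+(g_i-g_i^+)+\sum_{i\in\mathbb I}\rho_i\,e_i^+(e_i-e_i^+)\\
&\le\delta\,\big(\|g^+\|\,\|g\|+\|e^+\|\,\|e\|\big)\\
&\le\delta\,(1+L^2)\,\|e^+\|\,\|e\|.
\end{aligned} \tag{11}
$$

The first and last steps are (6), and the equality is (7). The remaining step discards the nonpositive terms $-(g_i^+)^2/\rho_i$ and $-\rho_i(e_i^+)^2$ and applies the Cauchy–Schwarz inequality.

By (11) and (8), $\|e^{(k+1)}\|\le c\,\theta^{k-k_0}\|e^{(k)}\|$, and iterating this gives (9). By (9), the sequence $\exp(\kappa k^2)\|e^{(k+1)}\|$ tends to zero. It is therefore bounded, which gives (10). ∎

We close the section with three remarks.

*The starting index.* The proof in [2] restarts the iteration count inside the post-identification regime. With that convention, (9) is the bound obtained there, with the same $\theta$, and it has no exceptional case. Inequality (10) is the statement in the original count. As in [2], its constant may depend on the run.

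The condition $w^{(0)}\neq w^\star$ cannot be removed from (10), because (2) never uses $w^{(0)}$. For example, take $f(w)=w^2/2$, $[a,b]=[-1,1]$, $w^{(0)}=y^{(0)}=0$ and $z^{(0)}=1/2$. Then $w^\star=0$, both assumptions hold, and for every $k$,

$$
y^{(k)}=0,\qquad w^{(k+1)}=z^{(k+1)}=\frac{\rho^{(k)}}{1+\rho^{(k)}}\,z^{(k)}>0 .
$$

*Residuals.* The proof of Proposition 1 also identifies the KKT residuals for $k\ge k_0$. The primal residual $w^{(k+1)}-z^{(k+1)}$ equals $e^{(k+1)}$ on $\mathbb A$ and vanishes on $\mathbb I$. The dual residual $\rho^{(k)}(z^{(k+1)}-z^{(k)})$ vanishes on $\mathbb A$ and equals $-g^{(k+1)}$ on $\mathbb I$. By (6), both inherit the rate of Theorem 1.

*What the proof uses.* Second derivatives enter only through (6), and the penalty rule only through (8). If the penalties are updated every $K$ iterations, as in the implementation of [2], then (11) is unchanged and $\delta^{(k)}=O(\theta^{k/K})$. Theorem 1 then holds with $\theta^{1/K}$ in place of $\theta$ and a larger $c$.

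## IV. General Constraint Matrices

General $G$ is left as future work in [2], and the analysis in [5] excludes row-rank-deficient $G$. The same inner product handles every $G$, at the price of a smaller constant in the exponent.

**Theorem 2.** *Let $G$ be arbitrary, and let Assumptions 1 and 2 hold. Then there are $C,\kappa>0$ such that $\|w^{(k)}-w^\star\|\le C\exp(-\kappa k^2)$ for all $k$.*

*Proof.* Let $G_{\mathbb A}$ and $G_{\mathbb I}$ consist of the active and inactive rows of $G$. Put $v^{(k)}=y_{\mathbb A}^{(k)}-y_{\mathbb A}^\star$ and $E_k=\max\{\|e^{(k)}\|,\|e^{(k-1)}\|\}$.

As in Proposition 1, (3) and (2c) give $z_{\mathbb A}^{(k)}=G_{\mathbb A}w^\star$ and $z_{\mathbb I}^{(k)}=G_{\mathbb I}w^{(k)}$ for $k>\bar K$. For such $k$, equations (4) and (2c) become

$$
g^++G_{\mathbb A}^\top v^+=G_{\mathbb I}^\top\rho_{\mathbb I}G_{\mathbb I}(e-e^+),\qquad v^+=v+\rho_{\mathbb A}G_{\mathbb A}e^+. \tag{12}
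$$

By (8), $\rho_{\mathbb I}$ stays bounded. The first equation and (6) therefore give $\|G_{\mathbb A}^\top v^{(k)}\|=O(E_k)$, uniformly in $k\ge k_0$.

Fix $k\ge k_0$ and let $u=(G_{\mathbb A}^\top)^\dagger G_{\mathbb A}^\top v$, where $\dagger$ denotes the pseudoinverse. Then $G_{\mathbb A}^\top u=G_{\mathbb A}^\top v$ and $\|u\|=O(E_k)$. Write $p=Ge$ and $p^+=Ge^+$. By (6) and (12),

$$
\sigma\|e^+\|^2\le\langle g^+,e^+\rangle
=-\sum_{i\in\mathbb A}p_i^+(u_i+\rho_ip_i^+)+\sum_{i\in\mathbb I}\rho_i\,p_i^+(p_i-p_i^+)
\le\frac{\delta}{4}\big(\|u\|^2+\|p\|^2\big),
$$

where the last step maximizes each summand over $p_i^+$.

Together with (8), this gives $\|e^{(k+1)}\|\le c'\theta^{k/2}E_k$ for some constant $c'$. As soon as $c'\theta^{k/2}\le1$, it follows that $E_{k+1}\le E_k$ and then that $E_{k+2}\le c'\theta^{k/2}E_k$. Iterating gives $E_k\le\theta^{k^2/8}\exp(O(k))$, which proves the claim. ∎

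## V. Conclusion

We have shown that the superlinear convergence theorem of Zaupa and Johansson follows from two coordinate identities and one inner-product estimate. The argument needs no block elimination, gives an explicit contraction factor, and adapts to constraint matrices of any rank. Like the original theorem, it assumes that the active set has been identified. We have not addressed when the unclipped rule (5) reaches that regime.
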